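\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}[thm]{Example}

\newcommand{\mP}{\mathcal{P}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ax}[1]{\textbf{#1}}

\begin{document}
\title{When outside options make stable coalition structures efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study large markets in which production takes place in teams of bounded size and a fixed allocation rule divides the worth of each component. We prove a first welfare theorem for the $\chi$-value (Casajus, 2009). If the distribution of attributes is atomless, then, for a generic continuous technology, all coalition structures that are stable against team-sized deviations are asymptotically efficient. Conversely, the $\chi$-value is the only rule with this property among the component efficient, anonymous, and component independent rules that satisfy a monotonicity axiom and two null player axioms. The converse assumes neither Additivity nor Splitting. It rests on a representation of outside options as random access to the players of other components.
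\end{abstract}

\noindent Keywords: coalition structure; outside option; large market; stability; welfare theorem\\
\noindent JEL Classification: C71; C78; D61

\section{Introduction}

A market has two left gloves and four right gloves, each with a different owner. Two pairs have formed, each worth one, and two right gloves are idle. How much should the left-glove holder in a pair receive? The Aumann-Dr\`eze value (Aumann and Dr\`eze, 1974), or AD-value, ignores the idle gloves and gives her $1/2$. The $\chi$-value of Casajus (2009), from whom the example is taken, gives her $4/5$. The $\alpha$-value of Abe (2026) gives her $11/10$. Abe showed that these rules lie on a line. The $\alpha$-value adds a ``full'' transfer based on outside options to the AD-value, and the $\chi$-value adds the same transfer divided by the size of the component.

Now replicate the market. The competitive price of a left glove is one, and the three payoffs converge to $1/2$, $1$, and $3/2$. Measured against prices, it is the discounted transfer that has the right size. This suggests a way to decide how much weight outside options should have. Prices direct players to the partners with whom they are most useful. Is there an allocation rule whose treatment of outside options does the same, so that players who choose their partners under the rule organize efficiently?

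Convergence to competitive prices does not settle this question. Once a rule is fixed, a player cannot attract a partner by offering more than the rule prescribes. Under the $\chi$-value, coalitions form greedily, in the order of their per capita surplus over Shapley payoffs. A stable coalition structure can then waste a third of the total worth in arbitrarily large markets, even when the Shapley payoffs are exactly competitive (Example \ref{EX_TRI}).

Our main result is that this failure is exceptional. Suppose that production takes place in teams of at most $k$ players and that attributes have an atomless distribution on a compact metric space. For a dense $G_\delta$ set of continuous technologies, all coalition structures that no group of at most $k$ players can block under the $\chi$-value are asymptotically efficient (Theorem \ref{THM_WELFARE}). The conclusion also holds in smooth two-sided markets that satisfy a twist condition.

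We also prove a converse. Consider the component efficient, anonymous, and component independent rules that satisfy a monotonicity axiom and two null player axioms. This infinite-dimensional class contains the AD-value and the $\chi$-value. Every member other than the $\chi$-value violates the above conclusion on a nonempty open set of technologies, for some atomless distribution and $k=3$ (Theorem \ref{THM_CHAR}).

The converse builds on Abe's idea of identifying outside options through the departure of null players. Abe prescribes the resulting payoff changes. We use them as consistency conditions between games of different sizes and apply de Finetti's theorem. Each rule in a broad class of additive rules turns out to be the Shapley value of a game in which the subcoalitions of a component are joined by a random set of outsiders (Theorem \ref{THM_REP}). This also identifies the rules in that class that price components of fixed size competitively (Theorem \ref{THM_COMP}).

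The convergence of the Shapley value to the core or to competitive payoffs is classical. See Shapley and Shubik (1969) for gloves, Wooders and Zame (1987) for large games, and Luo et al.\ (2024) for semivalues of matching games. We use a version of it and claim no novelty for that step. Those results concern payoffs in the grand coalition, not the coalitions that form. Farrell and Scotchmer (1988), Casajus (2009), and Pycia (2012) established the existence of stable outcomes under fixed sharing rules. The closest work on their welfare is Echenique et al.\ (2024), who connected stable matchings under aligned preferences with optimal transport and showed that they attain at least half of the optimal welfare. Lee and Yariv (2018) obtained asymptotic efficiency when match utilities are drawn independently. Both papers take preferences as given. Here they are generated by the rule's treatment of outside options.

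Section \ref{SEC_PREL} sets out the model. Section \ref{SEC_REP} gives the representation, and Section \ref{SEC_EFF} gives the results on large markets. Section \ref{SEC_CONC} concludes. Sections \ref{SEC_PROOFS} and \ref{SEC_INDEP} contain the proofs and the independence examples.

\section{Preliminaries}\label{SEC_PREL}

\subsection{Games with coalition structures}

Players come from a countably infinite universe. A \textit{CS-game} $(N,v,\mP)$ consists of a finite nonempty player set $N$, a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$, and a partition $\mP$ of $N$ into \textit{components}. The component of $i$ is $\mP(i)$. A \textit{CS-value} $f$ assigns a vector $f(N,v,\mP)\in\mathbb R^N$ to each CS-game. A player is \textit{null} if all her marginal contributions are zero. The game obtained by deleting player $o$ is $(N,v,\mP)^{-o}$, and $u_T$ is the unanimity game of $T$.

Let $\Sh$ be the Shapley value. For $i\in C\in\mP$ and $c=|C|$, put
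\[
\AD_i=\Sh_i(C,v|_C),\qquad
\chi_i=\Sh_i(N,v)+\frac1c\Big(v(C)-\sum_{j\in C}\Sh_j(N,v)\Big),\qquad
\alpha_i=\AD_i+c\,(\chi_i-\AD_i).
\]
The last formula is equivalent to the definition in Abe (2026). Given weights $\theta=(\theta_c)$, define $f^\theta_i=\AD_i+\theta_c(\alpha_i-\AD_i)$. The weights $0$, $1/c$, and $1$ give $\AD$, $\chi$, and $\alpha$.

We use the following standard axioms. Each is required for all CS-games.
\begin{itemize}
\item[] \textbf{Component Efficiency (CE).} $\sum_{i\in C}f_i(N,v,\mP)=v(C)$ for all $C\in\mP$.
\item[] \textbf{Anonymity (AN).} Renaming the players by a bijection renames their payoffs accordingly.
\item[] \textbf{Additivity (ADD).} $f(N,v+v',\mP)=f(N,v,\mP)+f(N,v',\mP)$.
\item[] \textbf{Grand Coalition Null Player (GN).} $f_i(N,v,\{N\})=0$ whenever $i$ is null.
\item[] \textbf{Component Independence (CI).} $f_i(N,v,\mP)$ depends on $\mP$ only through $\mP(i)$.
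\end{itemize}

For $i,j$ in a common component, write $\Delta_{ij}=\Delta_{ij}(v)=f_i(N,v,\mP)-f_j(N,v,\mP)$. Under \ax{CE}, these differences determine $f$:
\begin{equation}\label{EQ_DIFF}
f_i=\frac1{|C|}\Big(v(C)+\sum_{j\in C}\Delta_{ij}\Big)\qquad(i\in C\in\mP).
\end{equation}
For $S\subseteq N\setminus\{i,j\}$, let $D_{ij}v(S)=v(S\cup\{i\})-v(S\cup\{j\})$. A \textit{$t$-sample} of a set contains each element independently with probability $t$. We have
\begin{equation}\label{EQ_SH}
\Sh_i=\int_0^1\E\big[v(S_t\cup\{i\})-v(S_t)\big]\,dt,\qquad
\Sh_i-\Sh_j=\int_0^1\E\,D_{ij}v(S_t')\,dt,
\end{equation}
where $S_t$ and $S'_t$ are $t$-samples of $N\setminus\{i\}$ and $N\setminus\{i,j\}$. The first formula is due to Owen (1972), and both can be checked on unanimity games.

Under \ax{CI}, let $f_i(T)$ be the payoff of $i$ when $T$ is her component. A nonempty coalition $T$ \textit{blocks} $\mP$ if $f_i(T)>f_i(\mP(i))$ for all $i\in T$. A structure that no coalition blocks is \textit{stable}. Every game has a stable structure under the $\chi$-value (Casajus, 2009).

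\subsection{Large markets}

Fix a compact metric space $X$ of \textit{attributes} and an integer $k\ge2$. A \textit{team} is a nonempty multiset of at most $k$ attributes. The teams form a compact metric space $\mT$, the disjoint union of the first $k$ symmetric powers of $X$. A \textit{technology} is a continuous function $\varphi:\mT\to\mathbb R$, and technologies carry the supremum norm. For a finite multiset $S$, let $v(S)$ be the largest total of $\varphi$ over the partitions of $S$ into teams. We write $+$ for the union of multisets.

A \textit{market} consists of $X$, $k$, $\varphi$, and a Borel probability measure $\mu$ with support $X$. A \textit{population} is a finite set of players $i$ with attributes $x_i\in X$. We identify a coalition with its multiset of attributes, so that $v$ is a superadditive game on every population. A \textit{population sequence} $(N_n)$ has $|N_n|\to\infty$ and empirical attribute distributions converging weakly to $\mu$. The \textit{gloves market} has two attributes and $k=2$, with worth one for a mixed pair and zero for every other team.

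For a continuous $p:X\to\mathbb R$, write $p(S)=\sum_{x\in S}p(x)$. We call $p$ \textit{feasible} if $p(T)\ge\varphi(T)$ for all teams $T$, and call $T$ \textit{tight} if equality holds. Let $V$ be the infimum of $\int p\,d\mu$ over feasible $p$. A feasible $p$ attaining $V$ is a \textit{competitive price}. The convex set of competitive prices is denoted by $\mK$. It need not be a singleton. For $i\in C$, let
\[
\pi_i^p(C)=p(x_i)+\frac{v(C)-p(C)}{|C|}.
\]
Under $\pi^p$, the members of $C$ receive their prices and share the deficit equally.

A coalition structure is \textit{team-stable} if no coalition of at most $k$ players blocks it. Its own components may have any size. Every stable structure is team-stable, and for matchings with $k=2$ team-stability is the usual pairwise stability. Structures $\mP_n$ on $N_n$ are \textit{asymptotically efficient} if
\[
\frac1{|N_n|}\Big(v(N_n)-\sum_{C\in\mP_n}v(C)\Big)\longrightarrow0 .
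\]

\section{Representing outside options}\label{SEC_REP}

Our first two additional axioms say that a more productive player does not earn less than a member of her own component, and that a null outsider is not an outside option. The second adapts the null player out property of Derks and Haller (1999).
\begin{itemize}
\item[] \textbf{Component Desirability (CD).} If $\mP(i)=\mP(j)$ and $D_{ij}v(S)\ge0$ for all $S\subseteq N\setminus\{i,j\}$, then $\Delta_{ij}(v)\ge0$.
\item[] \textbf{Outside Null Player Out (ONO).} If $o$ is null and $o\notin\mP(i)$, then $f_i(N,v,\mP)=f_i((N,v,\mP)^{-o})$.
\end{itemize}
A CS-value is \textit{regular} if it satisfies \ax{CE}, \ax{AN}, \ax{ADD}, \ax{GN}, \ax{CD}, and \ax{ONO}.

Let $\mM$ be the compact space of probability measures on $[0,1]$, and let $\delta_t$ be the point mass at $t$. Given $\Lambda\in\mM$ and $C\in\mP$, draw a set $R\subseteq N\setminus C$ of \textit{available outsiders} as follows. Each other component independently draws a number $t$ from $\Lambda$ and contributes a $t$-sample of its members. An \textit{availability scheme} $\nu$ specifies a probability distribution $\nu_{c,a}$ for $\Lambda$, for each $c\ge2$ and $1\le a\le c-1$. Define a game on $C$ by
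\[
v^\nu_C(\emptyset)=0,\qquad v^\nu_C(C)=v(C),\qquad
v^\nu_C(A)=\E_{\nu_{|C|,|A|}}\,v(A\cup R)\quad(\emptyset\ne A\subsetneq C),
\]
and put $\Phi^\nu_i(N,v,\mP)=\Sh_i(C,v^\nu_C)$ for $i\in C$.

\begin{thm}\label{THM_REP}
A CS-value is regular if and only if it equals $\Phi^\nu$ for an availability scheme $\nu$. The scheme is unique.
\end{thm}

One way to specify a scheme is to take a random pair $(q,\Lambda)$ with $q$ uniform on $[0,1]$, draw $a-1$ from the binomial distribution with parameters $c-2$ and $q$, and let $\nu_{c,a}$ be the law of $\Lambda$ given $a$. Then
\begin{equation}\label{EQ_PAIR}
\Delta_{ij}=\E\,D_{ij}v(S\cup R),
\end{equation}
where, given $(q,\Lambda)$, the set $S$ is a $q$-sample of $C\setminus\{i,j\}$ and $R$ is drawn independently from $\Lambda$.

The AD-value has $\Lambda=\delta_0$. By (\ref{EQ_SH}), the $\chi$-value has $\Lambda=\delta_q$: outsiders are exactly as available as insiders. The value $W$ of Wiese (2007) has $\Lambda=\delta_{qZ}$, where $Z$ is the maximum of $c$ further independent uniform variables. Indeed, for $i\in C\cap T$ and $j\in C\setminus T$, formula (\ref{EQ_PAIR}) then gives $\Delta_{ij}(u_T)=c/(|T|\,|C\cup T|)$, which yields Wiese's payoffs on unanimity games.

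The $\alpha$-value is not regular. Take four players and $C=\{1,2\}$. Let $v(S)=1$ if $|S|\ge2$ or $S=\{1\}$, and $v(S)=0$ otherwise. Then $D_{12}v\ge0$, but $\alpha_1-\alpha_2=-1/3$.

\section{CS-values and efficient coalition formation}\label{SEC_EFF}

\subsection{Competitive payoffs}

The following is a version of the convergence result of Wooders and Zame (1987). We include a proof because we need this uniform form.

\begin{proposition}\label{PROP_SH}
For every market and population sequence, $v(N_n)/|N_n|\to V$, and there are $p_n\in\mK$ such that
\[
\max_{i\in N_n}|\Sh_i(N_n,v)-p_n(x_i)|\to0
\qquad\text{and}\qquad
\max_{i\in C\subseteq N_n}|\chi_i(C)-\pi^{p_n}_i(C)|\to0 .
\]
\end{proposition}

We call $f$ \textit{competitive} if the following holds in every market and along every population sequence. For all structures $\mP_n$ and components $C_n\in\mP_n$ of a fixed size, there are $p_n\in\mK$ with $\max_{i\in C_n}|f_i(N_n,v,\mP_n)-\pi_i^{p_n}(C_n)|\to0$.

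\begin{thm}\label{THM_COMP}
\leavevmode
\begin{itemize}
\item[i.] The value $\Phi^\nu$ is competitive if and only if every $\nu_{c,a}$ is concentrated on $\{\delta_t\mid 0<t<1\}$. In particular, every competitive regular value satisfies \ax{CI}.
\item[ii.] The value $f^\theta$ is competitive if and only if $\theta_c=1/c$ for every $c\ge2$.
\end{itemize}
\end{thm}

\subsection{A first welfare theorem}

Competitive payoffs alone do not make stable structures efficient.

\begin{example}\label{EX_TRI}
Let $k=2$, and let there be $2n$ players of each of three kinds. A pair of different kinds is worth one, and other teams are worth zero. Every Shapley payoff equals the competitive price $1/2$, so $\chi_i(C)=v(C)/|C|\le1/2$. Match the first kind with the second and leave the third kind single. This structure is stable, because the matched players cannot gain and the others produce nothing among themselves. It produces $2n$, whereas $v(N)=3n$.
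\end{example}

Call a market \textit{pure} if, for every competitive price, there is a Borel set $K$ with $\mu(K)=1$ such that distinct tight teams contained in $K$ have no attribute in common.

\begin{thm}\label{THM_WELFARE}
Fix $X$, $k$, and an atomless $\mu$ with support $X$. There is a dense $G_\delta$ set of technologies, containing all those for which the market is pure, with the following property. Along every population sequence, every sequence $(\mP_n)$ of team-stable structures under the $\chi$-value is asymptotically efficient. Moreover, there are $p_n\in\mK$ such that
\[
\frac1{|N_n|}\sum_{i\in N_n}\big|\chi_i(N_n,v,\mP_n)-p_n(x_i)\big|\longrightarrow0 .
\]
\end{thm}

The theorem applies in particular to stable structures, which always exist.

Purity follows from the twist condition familiar in matching theory (see Chiappori et al., 2010). Let $k=2$, let $X$ be the disjoint union of two convex bodies in $\mathbb R^d$, and let $\mu$ be absolutely continuous. Give singletons worth $0$, same-side pairs worth $-1$, and mixed pairs a continuously differentiable worth $\varphi(x,y)$. Suppose that $y\mapsto\nabla_x\varphi(x,y)$ and $x\mapsto\nabla_y\varphi(x,y)$ are always injective and never zero. A competitive price $p$ is nonnegative, so no same-side pair is tight. It is also Lipschitz (Lemma \ref{LEM_BASIC}), hence differentiable almost everywhere. At an interior point $x$ of differentiability, a tight pair $(x,y)$ requires $\nabla p(x)=\nabla_x\varphi(x,y)$, and a tight singleton requires $\nabla p(x)=0$. Thus $x$ belongs to only one tight team, and the market is pure.

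One such market already rules out every other weight on outside options in two-player components.

\begin{proposition}\label{PROP_WEIGHT}
Consider the two-sided market above with both sides equal to $[0,1]$, uniform $\mu$, and $\varphi(x,y)=5+3(x-y)-(x-y)^2$. Let $\theta_2\ne1/2$. If $(\mP_n)$ is asymptotically efficient and all components have at most two members, then a pair blocks $\mP_n$ under $f^\theta$ for all large $n$. This applies to the AD-value and the $\alpha$-value.
\end{proposition}

\subsection{Characterization of the $\chi$-value}

We replace \ax{ADD}, \ax{CD}, and \ax{ONO} by two axioms on payoff differences.
\begin{itemize}
\item[] \textbf{Differential Monotonicity (DM).} If $\mP(i)=\mP(j)$ and $D_{ij}v(S)\ge D_{ij}v'(S)$ for all $S\subseteq N\setminus\{i,j\}$, then $\Delta_{ij}(v)\ge\Delta_{ij}(v')$.
\item[] \textbf{Equal Outside Option Transfer (EOT).} If $o$ is null, $i,j\ne o$, and $\mP(i)=\mP(j)$, then deleting $o$ changes the payoffs of $i$ and $j$ by the same amount.
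\end{itemize}
\ax{DM} restricts an axiom of Casajus and Huettner (2013) to players of one component. \ax{EOT} is modeled on the transfer axioms of Abe (2026), but it applies to every component and leaves the size of the transfer open. Every law of $(q,\Lambda)$ with $q$ uniform, used for all component sizes in (\ref{EQ_PAIR}), gives a value satisfying both axioms. Hence they do not fix the extent to which outside options count.

Either of the next two requirements fixes it. The first, stated for values satisfying \ax{CI}, is weaker than the conclusion of Theorem \ref{THM_WELFARE}. The second says that a good in excess supply earns no rent, however the players are organized.
\begin{itemize}
\item[] \textbf{Efficient Formation (EF).} For every $X$, $k$, and atomless $\mu$ with support $X$, there is a dense set of technologies for which, along every population sequence, every sequence of team-stable structures is asymptotically efficient.
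\item[] \textbf{Excess Supply (ES).} In a gloves market with $0<\mu(\text{left})<1/2$, we have $\limsup_n f_{j_n}(N_n,v,\mP_n)\le0$ for every population sequence, all structures $\mP_n$, and all right-glove holders $j_n$.
\end{itemize}

\begin{thm}\label{THM_CHAR}
Let $f$ satisfy \ax{CE}, \ax{AN}, \ax{GN}, \ax{DM}, and \ax{EOT}. The following are equivalent.
\begin{itemize}
\item[i.] $f=\chi$.
\item[ii.] $f$ satisfies \ax{CI} and \ax{EF}.
\item[iii.] $f$ satisfies \ax{ES}.
\end{itemize}
\end{thm}

Casajus (2009) characterized the $\chi$-value using Additivity and Splitting. The latter requires players who stay together when a structure is refined to gain or lose equally. Under the axioms of Theorem \ref{THM_CHAR} and \ax{CI}, Splitting is a consequence of efficient coalition formation.

\section{Conclusion}\label{SEC_CONC}

We have obtained three answers to the question of how, and how strongly, outside options should enter payoffs.
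\begin{enumerate}
\item A regular value incorporates outside options through random access to outsiders. It is competitive exactly when outsiders are available independently with a common, possibly random, probability strictly between zero and one.
\item With bounded teams, atomless attributes, and a generic continuous technology, the $\chi$-value makes all team-stable structures asymptotically efficient.
\item No other value satisfying \ax{CE}, \ax{AN}, \ax{GN}, \ax{DM}, \ax{EOT}, and \ax{CI} does so.
\end{enumerate}
Genericity refers to the supremum norm, and we give no rate of convergence. The converse concerns team-stability. We do not claim it for stability against coalitions of arbitrary size. Table \ref{TABLE} compares the four named values.

\begin{table}[htbp]
\centering
\caption{Properties satisfied ($+$) and violated ($-$). The last column gives the limiting payoff of a matched left-glove holder in the replicated example of the introduction.}\label{TABLE}
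\begin{tabular}{ccccccccc}
 & \ax{CE} & \ax{AN} & \ax{GN} & \ax{CI} & \ax{DM} & \ax{EOT} & Competitive & Limit\\ \hline
$\chi$ & $+$&$+$&$+$&$+$&$+$&$+$&$+$&$1$\\
$W$ & $+$&$+$&$+$&$+$&$+$&$-$&$+$&$1$\\
$\AD$ & $+$&$+$&$+$&$+$&$+$&$+$&$-$&$1/2$\\
$\alpha$ & $+$&$+$&$+$&$+$&$-$&$-$&$-$&$3/2$\\ \hline
\end{tabular}
\end{table}

\section{Proofs}\label{SEC_PROOFS}

\subsection*{Proof of Theorem \ref{THM_REP}}

We use de Finetti's theorem: an infinite exchangeable sequence in a Polish space is conditionally i.i.d.\ given a random probability measure, whose law is unique (see Aldous, 1985). The argument follows the approach of Dubey et al.\ (1981) to semivalues.

\begin{proof}
By (\ref{EQ_SH}), the payoff differences of $\Phi^\nu$ in a component $C$ of size $c\ge2$ are
\begin{equation}\label{EQ_REP}
\Delta_{ij}=\sum_{a=1}^{c-1}\frac{1}{(c-1)\binom{c-2}{a-1}}
\sum_{\substack{S\subseteq C\setminus\{i,j\}\\ |S|=a-1}}\E_{\nu_{c,a}}D_{ij}v(S\cup R).
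\end{equation}
This gives \ax{CD}. The other five axioms are immediate from the definition of $\Phi^\nu$.

Conversely, let $f$ be regular, and fix $N$, $\mP$, and distinct $i,j\in C\in\mP$. By \ax{ADD} and \ax{CD}, $\Delta_{ij}(v)$ is an additive and monotone function of the vector $D_{ij}v$, which can be arbitrary. It is therefore linear, with nonnegative coefficients. Let $1_B$ be the game that is one at $B$ and zero elsewhere. If $i\in B$ and $j\notin B$, the coefficient of $D_{ij}v(B\setminus\{i\})$ is $\Delta_{ij}(1_B)$. By \ax{AN}, applied to permutations of $C$, it depends only on $a=|B\cap C|$ and $B\setminus C$. Write it as
\[
Q_a^N(B\setminus C)\Big/\Big((c-1)\tbinom{c-2}{a-1}\Big).
\]

If $N=C$, Shapley's characterization gives $f=\Sh$, so $Q^C_a(\emptyset)=1$. Now let $o\in N\setminus(C\cup B)$. Adding $o$ as a null player to the game $1_B$ on $N\setminus\{o\}$ gives $1_B+1_{B\cup\{o\}}$. Hence \ax{ONO} yields
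\[
Q_a^{N\setminus\{o\}}(R)=Q_a^N(R)+Q_a^N(R\cup\{o\}).
\]
Thus the $Q^N_a$ are consistent probability distributions on sets of outsiders.

Fix $(c,a)$ and index outsiders by finite subsets of $\mathbb N^2$, with rows as components. By \ax{AN} and Kolmogorov's extension theorem, the $Q_a^N$ are the marginals of a $\{0,1\}$-valued array with rows $\xi_1,\xi_2,\dots$. Its law is invariant under finite permutations of the rows and under finite permutations within any single row. By de Finetti's theorem, the rows are conditionally i.i.d.\ with a random law $\Theta$. Let $F$ be a cylinder set and $F'$ its image under a finite permutation. Then
\[
\E(\Theta(F)-\Theta(F'))^2=\Pr(\xi_1,\xi_2\in F)-2\Pr(\xi_1\in F,\ \xi_2\in F')+\Pr(\xi_1,\xi_2\in F')=0 .
\]
So $\Theta$ is almost surely exchangeable. It is therefore a mixture of i.i.d.\ Bernoulli laws with a unique mixing measure $\Lambda$. Let $\nu_{c,a}$ be the law of $\Lambda$. Then $f$ satisfies (\ref{EQ_REP}), and $f=\Phi^\nu$ by (\ref{EQ_DIFF}). Since $f$ determines the law of the array, the uniqueness in de Finetti's theorem gives that of $\nu$.
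\end{proof}

\subsection*{Two lemmas on markets}

Let $w(\eta)$ be the largest change in $\varphi$ caused by moving one member of a team by a distance of at most $\eta$. Then $w(\eta)\to0$ as $\eta\to0$.

\begin{lemma}\label{LEM_BASIC}
\leavevmode
\begin{itemize}
\item[i.] For every $S$, the function $x\mapsto v(S+x)-v(S)$ is bounded in absolute value by $2\|\varphi\|$ and has modulus of continuity $w$.
\item[ii.] Every competitive price is bounded in absolute value by $k\|\varphi\|$ and has modulus of continuity $w$.
\item[iii.] Fix $\mu$. If $\varphi_m\to\varphi$ and $p_m$ is competitive for $\varphi_m$, then a subsequence of $(p_m)$ converges uniformly to a competitive price for $\varphi$. In particular, $\mK$ is compact.
\end{itemize}
\end{lemma}

\begin{proof}
(i) In an optimal partition, add $x$ as a singleton, delete $x$ from its team, or replace $x$ by another attribute.

(ii) Let $p\in\mK$ and $x\in X$. Suppose that no tight team contains $x$. By compactness, $p(T)-\varphi(T)$ is bounded away from zero on the teams meeting some neighborhood of $x$. Lowering $p$ slightly in that neighborhood preserves feasibility and reduces $\int p\,d\mu$, a contradiction. So some tight team contains $x$. Since $p\ge-\|\varphi\|$, tightness gives $p(x)\le k\|\varphi\|$. Replacing $x$ by $y$ in that team and using feasibility gives the modulus.

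(iii) By (ii), the $p_m$ are bounded and equicontinuous. Any uniform limit is feasible for $\varphi$. It is competitive because $V$ is $1$-Lipschitz in $\varphi$, as one sees by adding constants to prices.
\end{proof}

Part (i) of the next lemma is analogous to the result of Wooders and Zame (1987) on small syndicates.

\begin{lemma}\label{LEM_PRICE}
Fix a market. Let $S_n$ be random subsets of populations, with players included independently, whose empirical distributions converge to $\mu$ in probability. Suppose that there is $t\in(0,1)$ such that, in every nonempty open subset of $X$, the number of players with inclusion probability $t$ tends to infinity. Put $b_n(x)=\E[v(S_n+x)-v(S_n)]$.
\begin{itemize}
\item[i.] $\E[v(S_n+z)-v(S_n)]-b_n(z)\to0$, uniformly over multisets $z$ of any bounded size.
\item[ii.] $\mK\ne\emptyset$, and the uniform distance from $b_n$ to $\mK$ tends to zero.
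\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $z$, $x$, $y$, and $\eta>0$, and let $g(S)=v(S+z+x)-v(S+z)$. Let $J$ be the set of players within distance $\eta$ of $y$ whose inclusion probability is $t$. By compactness, $|J|\to\infty$ uniformly in $y$. Obtain $S_n'$ by adding to $S_n$ a uniformly chosen member of $J\setminus S_n$, if there is one.

Given their sizes, $S_n\cap J$ and $S'_n\cap J$ are uniform subsets of $J$, and both are independent of $S_n\setminus J$. The total variation distance between a binomial variable with parameters $|J|,t$ and its unit shift tends to zero. Hence so does the distance between the laws of $S_n$ and $S_n'$. Also $|g(S_n+y)-g(S_n')|\le2w(\eta)$ unless $J\subseteq S_n$. Since $g$ is bounded and $\eta$ is arbitrary, $\E g(S_n+y)-\E g(S_n)\to0$ uniformly in $x,y,z$. By induction on $|z|$, we get $\E g(S_n)-b_n(x)\to0$. Telescoping proves (i).

(ii) The $b_n$ are bounded and equicontinuous. It suffices to show that every uniform limit $b$ of a subsequence is competitive. By (i) and superadditivity, $b(T)\ge\varphi(T)$ for every team, so $b$ is feasible. Let $p$ be any feasible price. We show that $\int b\,d\mu\le\int p\,d\mu$.

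Partition $X$ into $m$ cells of diameter at most $\eta$ with $\mu$-null boundaries. For a multiset $A$, let $A_l$ be the number of its members in cell $l$. Let $z$ consist of $r$ new players, fix a realization $S$ of $S_n$, and put $Y=S+z$. Select each team of an optimal partition of $Y$ independently with probability $r/|Y|$, and let $Z$ be the union of the selected teams. Their expected total worth is $r\,v(Y)/|Y|\le r\,p(Y)/|Y|$. The count $Z_l$ has mean $rY_l/|Y|$ and variance at most $kr$.

The unselected teams are worth at most $v(Y\setminus Z)$. Pairing members of $Z\setminus z$ with members of $z\setminus Z$ in the same cell, we obtain from Lemma \ref{LEM_BASIC}(i)
\[
v(Y\setminus Z)\le v(S)+r\,w(\eta)+2\|\varphi\|\sum_l|Z_l-z_l| .
\]
Averaging over the selection gives
\[
\frac{v(S+z)-v(S)}r\le\frac{p(Y)}{|Y|}+w(\eta)+2\|\varphi\|\Big(\sum_l\Big|\frac{Y_l}{|Y|}-\frac{z_l}{r}\Big|+m\sqrt{k/r}\Big).
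\]
Take expectations and let $n\to\infty$ along the subsequence. By (i), the left side tends to $b(z)/r$. Next let $r\to\infty$, with the empirical distribution of $z$ tending to $\mu$. This gives $\int b\,d\mu\le\int p\,d\mu+w(\eta)$. Finally let $\eta\to0$.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_SH}}
\begin{proof}
For $t\in(0,1)$, let $b_n^t$ be the function of Lemma \ref{LEM_PRICE} for a $t$-sample of $N_n$. Take any players $i_n\in N_n$. Apply Lemma \ref{LEM_PRICE}(i) to a $t$-sample of $N_n\setminus\{i_n\}$, with $z$ consisting of two copies of $x_{i_n}$. It shows that the integrand for $\Sh_{i_n}$ in (\ref{EQ_SH}) differs from $b^t_n(x_{i_n})$ by $o(1)$. By bounded convergence, $\Sh_i-\int_0^1b_n^t(x_i)\,dt\to0$ uniformly in $i$.

Since $\mK$ is convex, Lemma \ref{LEM_PRICE}(ii) and bounded convergence show that the distance from $\int_0^1b_n^t\,dt$ to $\mK$ tends to zero. This gives $p_n$. The claim about $\chi$ follows from its definition. Summing the Shapley payoffs and using the compactness of $\mK$ gives $v(N_n)/|N_n|\to V$.
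\end{proof}

\subsection*{Proof of Theorem \ref{THM_COMP}}
\begin{proof}
(i) Suppose that the condition on $\nu$ holds. For $t\in(0,1)$, apply Lemma \ref{LEM_PRICE} to a $t$-sample $R$ of $N_n\setminus C_n$, with associated function $b_n^t$. For every $S\subseteq C_n\setminus\{i,j\}$, we get $\E D_{ij}v(S\cup R)=b_n^t(x_i)-b_n^t(x_j)+o(1)$. Average over $a$ and $t$ as in (\ref{EQ_REP}). Bounded convergence and the convexity of $\mK$ give $p_n\in\mK$ with $\Delta_{ij}=p_n(x_i)-p_n(x_j)+o(1)$ for all $i,j\in C_n$. Now use (\ref{EQ_DIFF}).

Conversely, let $\Phi^\nu$ be competitive and fix $c\ge2$. In a gloves market with scarce left gloves, the only competitive price is one for a left glove and zero for a right glove. If $i$ holds a left glove and $j$ a right glove, then
\begin{equation}\label{EQ_SIGN}
D_{ij}v(S)=\operatorname{sign}\big(\text{number of right gloves in $S$}-\text{number of left gloves in $S$}\big).
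\end{equation}
Let $C_n$ have size $c$ and contain such $i$ and $j$. Fix $\rho>1$. Let the outsiders form two components, one with $n$ left gloves and one with $\lceil\rho n\rceil$ right gloves, and let $t_1,t_2$ be their draws from $\Lambda$. Since $\Delta_{ij}\to1$, (\ref{EQ_REP}), (\ref{EQ_SIGN}), and the law of large numbers imply $\Pr(t_1>\rho t_2)=0$ under each $\nu_{c,a}$. Letting $\rho\downarrow1$ and using symmetry gives $t_1=t_2$ almost surely. Hence $\Lambda$ is almost surely a point mass $\delta_t$.

Next take two attributes and $k=2$. A pair of the first attribute is worth one, and all other teams are worth zero. The only competitive price is $(1/2,0)$. Let $C_n$ contain one player $i$ of the first attribute and $c-1$ players of the second, among them $j$. Let there be $2n$ outsiders of each attribute. Then $D_{ij}v(S\cup R)$ is the indicator that $R$ has an odd number of players of the first attribute. Given $t$, its mean is $(1-(1-2t)^{2n})/2$. This is zero for $t\in\{0,1\}$ and tends to $1/2$ otherwise. Since $\Delta_{ij}\to1/2$, we have $0<t<1$ almost surely under each $\nu_{c,a}$.

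(ii) Sufficiency follows from Proposition \ref{PROP_SH}. For necessity, take a gloves market with scarce left gloves and a component with $c-1$ left gloves and one right glove. The left-minus-right payoff difference is a constant $d\le0$ under $\AD$, and it tends to one under $\chi$. Under $f^\theta$ it tends to $d+c\theta_c(1-d)$, which equals one only if $\theta_c=1/c$.
\end{proof}

\subsection*{Proof of Theorem \ref{THM_WELFARE}}

We describe limits of stable structures by measures, as Greinecker and Kah (2021) and Echenique et al.\ (2024) do for matchings.

\begin{proof}
Let $p\in\mK$ and $M=(k+1)\|\varphi\|$. For a finite measure $\gamma$ on $\mT\times[-M,0]$, define the measure of its members on $X\times[-M,0]$ by
\[
\hat\gamma=\int\sum_{x\in T}\delta_{(x,e)}\,d\gamma(T,e).
\]
The coordinate $e$ records a player's payoff minus her price. Call $\gamma$ a \textit{stable plan} for $(\varphi,p)$ if the following conditions hold.
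\begin{itemize}
\item[(P1)] The marginal of $\hat\gamma$ on $X$ is $\mu$.
\item[(P2)] $\int h(e)\big(\varphi(T)-p(T)-|T|e\big)\,d\gamma=0$ for every continuous $h$, and hence for every bounded Borel $h$.
\item[(P3)] There are no points $(x_1,e_1),\dots,(x_s,e_s)$ in the support of $\hat\gamma$, with $1\le s\le k$, such that the team $T=x_1+\dots+x_s$ satisfies $(\varphi(T)-p(T))/s>\max_l e_l$.
\end{itemize}
The \textit{loss} of $\gamma$ is $\int(-e)\,d\hat\gamma$.

\medskip\noindent\textit{Step 1: Team-stable structures converge to stable plans.}
Let $\mP_n$ be team-stable, and take $p_n$ from Proposition \ref{PROP_SH}. Any subsequence has a further subsequence along which $p_n\to p\in\mK$. Put $e(C)=(v(C)-p(C))/|C|$, which lies in $[-M,0]$. Then $\chi_i(C)=p(x_i)+e(C)+o(1)$, uniformly in $i$ and $C$.

Partition each $C\in\mP_n$ optimally into teams $T$, and let $\gamma_n$ put mass $1/|N_n|$ on each resulting pair $(T,e(C))$. Pass to a weak limit $\gamma$. Condition (P1) is clear, and (P2) holds exactly for each $\gamma_n$. Suppose that (P3) fails. For large $n$, every fixed neighborhood of each $(x_l,e_l)$ contains a positive fraction of the players. We can therefore choose $s$ distinct players close to these points. By continuity and $v(T)\ge\varphi(T)$, they block $\mP_n$, a contradiction.

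Thus $\gamma$ is a stable plan. Its loss is the limit of $(p(N_n)-\sum_{C\in\mP_n}v(C))/|N_n|$. Both $p(N_n)/|N_n|$ and $v(N_n)/|N_n|$ tend to $V$. Consequently, if all stable plans for $\varphi$ and all $p\in\mK$ have zero loss, then $(\mP_n)$ is asymptotically efficient. Since $e\le0$, the claim about payoffs follows as well.

\medskip\noindent\textit{Step 2: A bound on the loss.}
Let $\gamma$ be a stable plan for $(\varphi,p)$. Suppose that $K$ is a Borel set with $\mu(K)\ge1-\eps$ such that distinct tight teams contained in $K$ have no attribute in common. We claim that
\begin{equation}\label{EQ_LOSS}
\text{the loss of $\gamma$ is at most }2k^2M\eps .
\end{equation}

Optimal partitions along a population sequence give, in the weak limit, a measure $\gamma^*$ on $\mT$ whose members have distribution $\mu$ and which satisfies $\int\varphi\,d\gamma^*=V=\int p(T)\,d\gamma^*$. So $\gamma^*$ is concentrated on tight teams. By (P2), with $h$ the indicator of $\{0\}$, the restriction of $\gamma$ to $\{e=0\}$ is also concentrated on tight teams. Under either measure, the teams not contained in $K$ have mass at most $\eps$.

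Let $G$ be the $F_\sigma$ set of all $x$ such that $(x,e)$ lies in the support of $\hat\gamma$ for some $e<0$. By (P3), each tight team $T$ has a number $r(T)\ge1$ of members outside $G$, counted with multiplicity. Put $H(x)=|T|/r(T)$ if $x\notin G$ belongs to a tight team $T\subseteq K$, and $H(x)=0$ otherwise. The team is determined by $x$, so $H$ is well defined. It is Borel because injective Borel images of Borel sets are Borel.

We have $0\le H\le k$, and $H(T)=|T|$ for every tight $T\subseteq K$. Moreover, $H(x)=0$ for $\hat\gamma$-almost every $(x,e)$ with $e<0$. Therefore
\[
1-k\eps\le\int H(T)\,d\gamma^*=\int H\,d\mu=\int_{\{e=0\}}H(T)\,d\gamma\le\hat\gamma(e=0)+k^2\eps .
\]
Hence $\hat\gamma(e<0)\le2k^2\eps$, which proves (\ref{EQ_LOSS}). In particular, all stable plans of a pure market have zero loss.

\medskip\noindent\textit{Step 3: Perturbing the technology.}
Given $\varphi$, $\eps>0$, and $\zeta>0$, we construct $\varphi'$ with $\|\varphi'-\varphi\|\le\zeta$ such that the hypothesis of Step 2 holds for every feasible price of $\varphi'$. The construction uses the exchange argument for assortative matching (Becker, 1973).

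Partition $X$ into finitely many Borel cells. The \textit{pattern} of a team is the multiset of the cells of its members. Choose the cells so small that $\varphi$ varies by less than $\zeta/2$ among teams of the same pattern. Number the patterns by distinct integers, and let $J(T)$ be the number of the pattern of $T$. For each pattern $J$, let $\varphi_J$ be one value taken by $\varphi$ on it.

Choose a Borel injection $\psi:X\to[0,1]$. By Lusin's theorem, there is a compact set $K$ with $\mu(K)\ge1-\eps$ on which both $\psi$ and the cell index are continuous. For teams $T\subseteq K$, put
\[
s(T)=(k+1)J(T)+\sum_{x\in T}\psi(x),\qquad \varphi'(T)=\varphi_{J(T)}+\kappa\,s(T)^2,
\]
where $\kappa>0$ is so small that $|\varphi'-\varphi|\le\zeta$. These teams form a closed subset of $\mT$, on which $\varphi'-\varphi$ is continuous. Extend this difference to $\mT$ with the same bound, by Tietze's theorem.

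Let $p$ be feasible for $\varphi'$, and let $T,T'\subseteq K$ be tight, possibly equal. Suppose that $x\in T$ and $x'\in T'$ lie in the same cell and that $d=\psi(x')-\psi(x)>0$. Exchanging $x$ and $x'$ preserves both patterns and the total price. Feasibility gives
\[
(s(T)+d)^2+(s(T')-d)^2\le s(T)^2+s(T')^2,
\]
that is,
\begin{equation}\label{EQ_MONO}
s(T')\ge s(T)+d>s(T).
\end{equation}

If two tight teams in $K$ have the same value of $s$, they have the same pattern. By (\ref{EQ_MONO}) and the injectivity of $\psi$, they are then equal. So an attribute $x$ that belongs to two distinct tight teams in $K$ determines a nonempty open interval between their values of $s$. By (\ref{EQ_MONO}), the intervals of different attributes in one cell are disjoint. Hence there are only countably many such attributes. Since $\mu$ is atomless, deleting them from $K$ leaves a set as required in Step 2.

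\medskip\noindent\textit{Step 4: Genericity.}
For $\eta>0$, let $\mathcal O_\eta$ be the set of technologies for which every stable plan, at every competitive price, has loss less than $\eta$. Steps 2 and 3 show that $\mathcal O_\eta$ is dense.

To see that it is open, let $\varphi_m\to\varphi$, and let $\gamma_m$ be a stable plan for $(\varphi_m,p_m)$ with loss at least $\eta$. By Lemma \ref{LEM_BASIC}(iii) and compactness, we may assume that $p_m$ converges uniformly to a competitive price $p$ for $\varphi$ and that $\gamma_m\to\gamma$ weakly. Conditions (P1) and (P2) and the bound on the loss pass to the limit. So does (P3), because it prohibits a strict inequality and every point in the support of $\hat\gamma$ is a limit of points in the supports of the $\hat\gamma_m$. Thus $\varphi\notin\mathcal O_\eta$.

By Baire's theorem, $\bigcap_m\mathcal O_{1/m}$ is a dense $G_\delta$ set. It contains the technologies of pure markets by Step 2, and it has the required property by Step 1.
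\end{proof}

\subsection*{Proof of Proposition \ref{PROP_WEIGHT}}
\begin{proof}
Write $p^1,p^2$ for the prices on the two sides. Every feasible price has $p^1(x)+p^2(x)\ge5$. The price $(3x+1,\,4-3y)$ is feasible and attains equality, so every competitive price attains equality. Feasibility then gives $p^1(x)-p^1(y)\ge3(x-y)-(x-y)^2$ for all $x,y$. Hence $p^1(x)=3x+\beta$ and $p^2(y)=5-\beta-3y$ for a constant $\beta$.

Let $\tau=2\theta_2\ne1$. In a pair, $f^\theta=(1-\tau)\AD+\tau\chi$. By Proposition \ref{PROP_SH}, each member of a mixed pair with $u=x-y$ receives
\[
g(u)=\tfrac12\big(3(1-\tau)u-u^2\big),
\]
plus a term that does not depend on her partner, plus a uniform $o(1)$.

At $\beta=1$, the deficit $p(C)-v(C)$ is $u^2$ for a mixed pair and at least one for any other component of size at most two. Asymptotic efficiency therefore implies that all but $o(|N_n|)$ players belong to mixed pairs with $u=o(1)$. Since $\tau\ne1$, there are $x,y\in[0,1]$ with $g(x-y)>0=g(0)$. For large $n$, we can choose two of those players with attributes close to $x$ and $y$ on opposite sides. They block.
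\end{proof}

\subsection*{Proof of Theorem \ref{THM_CHAR}}

We first reduce the class of values. The derivation of additivity from a condition on payoff differences follows an idea of Casajus (2011).

\begin{lemma}\label{LEM_EOT}
If $f$ satisfies \ax{CE}, \ax{AN}, \ax{GN}, \ax{DM}, and \ax{EOT}, then (\ref{EQ_PAIR}) holds in all CS-games for a single random pair $(q,\Lambda)$ with $q$ uniform. If $f$ also satisfies \ax{CI}, then $\Lambda$ is almost surely a point mass.
\end{lemma}

\begin{proof}
Fix distinct $i,j\in C\in\mP$. To show that $\Delta_{ij}$ is additive, we may assume that $C$ contains a third player $h$, since by \ax{EOT} we can add a null one. Let $\mathcal G_{ij}$ be the space of games with $D_{ij}v=0$. By \ax{DM}, adding such a game does not change $\Delta_{ij}$. By \ax{AN}, $\Delta_{ij}$ vanishes on $\mathcal G_{ij}$.

Every game lies in $\mathcal G_{ij}+\mathcal G_{jh}$. Indeed, $u_T$ lies in one of the two spaces unless $T\cap\{i,j,h\}$ is $\{j\}$ or $\{i,h\}$. In these cases, let $T'$ result from $T$ by interchanging $i$ and $j$. Then $u_T+u_{T'}\in\mathcal G_{ij}$ and $u_{T'}\in\mathcal G_{jh}$. In the same way, every game lies in $\mathcal G_{ij}+\mathcal G_{ih}$. It therefore suffices to check additivity for $v\in\mathcal G_{jh}$ and $v'\in\mathcal G_{ih}$. For these games,
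\[
\Delta_{ij}(v+v')=\Delta_{ih}(v+v')+\Delta_{hj}(v+v')=\Delta_{ih}(v)+\Delta_{hj}(v')=\Delta_{ij}(v)+\Delta_{ij}(v').
\]
By (\ref{EQ_DIFF}), $f$ satisfies \ax{ADD}. Comparison with the zero game gives \ax{CD}, and \ax{CE} with \ax{EOT} gives \ax{ONO}. So $f=\Phi^\nu$ by Theorem \ref{THM_REP}.

For each $c$, draw $a$ uniformly from $\{1,\dots,c-1\}$ and $\Lambda$ from $\nu_{c,a}$. Along a subsequence of sizes $c\to\infty$, the pair $(a/c,\Lambda)$ converges in law to a pair $(q,\Lambda)$ with $q$ uniform. Given a CS-game, enlarge $C$ to these sizes by adding null players. By \ax{EOT}, $\Delta_{ij}$ is unchanged. In (\ref{EQ_REP}), the part of $S$ consisting of original players differs in law from an $(a/c)$-sample by $o(1)$, uniformly in $a$. The law of $R$ is continuous in $\Lambda$. Passing to the limit gives (\ref{EQ_PAIR}).

Finally, take $C=\{i,j\}$ and the unanimity game of $i$ and two outsiders. Then $\Delta_{ij}$ equals $\E\int t^2\,d\Lambda$ if the outsiders share a component, and $\E(\int t\,d\Lambda)^2$ if they do not. Under \ax{CI} these are equal, so $\Lambda$ has variance zero almost surely.
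\end{proof}

\begin{proof}[Proof of Theorem \ref{THM_CHAR}]
The $\chi$-value satisfies \ax{CI} by definition and \ax{EF} by Theorem \ref{THM_WELFARE}. It satisfies \ax{ES} by Proposition \ref{PROP_SH}, because $\pi^p_j(C)\le p(x_j)=0$ for a right-glove holder. For the other implications, Lemma \ref{LEM_EOT} shows that it suffices to prove $\Lambda=\delta_q$ almost surely. Numbers of players below are rounded to integers.

\medskip\noindent\textbf{(iii) implies (i).}
Consider gloves games with two components $C$ and $O$, and let $t$ be the draw of $O$ from $\Lambda$. Let $\Delta$ be the payoff of a left-glove holder in $C$ minus that of a right-glove holder in $C$. If $C$ has $\ell$ left gloves, the latter receives $(v(C)-\ell\Delta)/|C|$. Fix $\rho>1$ and $\eta>0$. In both markets below, left gloves are scarce.

First let $C$ have $n$ left and $(1+\rho\eta)n$ right gloves, and let $O$ have $\eta n$ left gloves. \ax{ES} requires $\liminf\Delta\ge1$. By (\ref{EQ_PAIR}), (\ref{EQ_SIGN}), and the law of large numbers, $\limsup\Delta\le1-2\Pr(t>\rho q)$. Hence $\Pr(t>\rho q)=0$.

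Next let $C$ have $(1+\eta)n$ left and $n$ right gloves, and let $O$ have $\rho\eta n$ right gloves. \ax{ES} requires $\liminf\Delta\ge1/(1+\eta)$, while $\limsup\Delta\le1-2\Pr(q>\rho t)$. Letting $\eta\downarrow0$ gives $\Pr(q>\rho t)=0$.

Letting $\rho\downarrow1$, we get $t=q$ almost surely. Since $\Lambda$ is the conditional law of $t$ given $(q,\Lambda)$, it follows that $\Lambda=\delta_q$.

\medskip\noindent\textbf{(ii) implies (i).}
By Lemma \ref{LEM_EOT}, $\Lambda=\delta_t$. Suppose that $\Pr(t\ne q)>0$. Choose $\rho>1$ with $\Pr(q=\rho t)=\Pr(t=\rho q)=0$ such that one of the following holds:
\[
\text{Case A: }\ \lambda:=\Pr(q>\rho t)>0;\qquad\qquad\text{Case B: }\ \lambda:=\Pr(t>\rho q)>0 .
\]
We construct an open set of technologies with team-stable structures that are not asymptotically efficient. The idea is to place all players of an indispensable kind in one large component that pays them more than their price.

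\medskip\noindent\textit{Step 1: The market.}
Let $k=3$ and $X=\{1,2,3\}\times[0,1]$. The first coordinate is a player's \textit{kind}. Let $\varphi_0$ depend only on kinds, with
\[
\varphi_0(123)=6,\qquad\varphi_0(133)=9,\qquad\varphi_0(113)=6 .
\]
Singletons are worth $0$, and all other teams are worth $-1$. The prices
\[
p=(3,0,3),\qquad p'=(1,1,4),
\]
listed by kind, are feasible. The tight teams are $123$, $133$, and $2$ under $p$, and $123$, $133$, and $113$ under $p'$.

For a vector $m=(m_1,m_2,m_3)$ of masses of the kinds, put $\sigma(m)=(p'-p)\cdot m=m_2+m_3-2m_1$. Each triple of tight teams is a basis of $\mathbb R^3$. The coordinates of $m$ in these two bases are
\begin{equation}\label{EQ_COORD}
\big(2m_1-m_3,\ m_3-m_1,\ \sigma(m)\big)
\qquad\text{and}\qquad
\Big(m_2,\ \frac{2m_3-m_1-m_2}3,\ -\frac{\sigma(m)}3\Big).
\end{equation}
Competitive prices for $\varphi_0$ depend only on kinds, by Lemma \ref{LEM_BASIC}(ii). If all coordinates in one basis are positive, a feasible price is competitive exactly when it makes those three teams tight. Hence, for $m$ near $(2,1,3)$, the unique competitive price is $p$ if $\sigma(m)>0$ and $p'$ if $\sigma(m)<0$.

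For small $\eta>0$, define
\begin{align*}
\text{Case A:}&\quad m^C=(2,\ 1-\eta,\ 3),& m^O&=(0,\ \rho\eta,\ 0);\\
\text{Case B:}&\quad m^C=(2,\ 1+2\rho\eta,\ 3),& m^O&=(\eta,\ 0,\ 0).
\end{align*}
Let $N_n=C_n\cup O_n$, where $C_n$ and $O_n$ have kind counts $nm^C$ and $nm^O$. In both sets, let the second coordinates be asymptotically uniform within each kind present. The limit distribution $\mu$ is atomless and has support $X$, and $\sigma(m^C+m^O)>0$. Let $\mP_n$ consist of $C_n$ and the singletons of $O_n$.

We consider technologies with $\|\varphi-\varphi_0\|<\eps$. We first choose $\eta$ small, then $\eps$ small, and then, for each such $\varphi$, take $n$ large.

\medskip\noindent\textit{Step 2: Payoffs in $C_n$.}
Condition on $(q,t)$ with $0<q<1$. For any $i,j\in C_n$, the set $S\cup R$ in (\ref{EQ_PAIR}) satisfies the hypotheses of Lemma \ref{LEM_PRICE}, with limit kind masses proportional to $m=m^C+(t/q)m^O$. Apart from null events, $\sigma(m)<0$ on the event defining $\lambda$ and $\sigma(m)>0$ off it.

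For small $\eta$, the vector $m$ is near $(2,1,3)$ unless $t/q>\eta^{-1/2}$. The probability of this exception tends to zero with $\eta$. Outside it, Lemma \ref{LEM_PRICE}(ii) and Lemma \ref{LEM_BASIC}(iii) apply. They show that, as $n\to\infty$ and then $\varphi\to\varphi_0$, the conditional mean of $D_{ij}v(S\cup R)$ approaches $p'(x_i)-p'(x_j)$ if $\sigma(m)<0$, and $p(x_i)-p(x_j)$ if $\sigma(m)>0$. This is uniform in $i,j$, since the lemma applies to every choice of these players along the sequence.

Put $\bar p=(1-\lambda)p+\lambda p'=(3-2\lambda,\ \lambda,\ 3+\lambda)$. All differences $D_{ij}v$ are uniformly bounded, so Fatou's lemma gives
\[
\lim_{\eta\to0}\ \limsup_{\varphi\to\varphi_0}\ \limsup_{n\to\infty}\ \max_{i,j\in C_n}\big|\Delta_{ij}-\bar p(x_i)+\bar p(x_j)\big|=0 .
\]
In the same order of limits, $(v(C_n)-\bar p(C_n))/|C_n|\to0$. This follows from Proposition \ref{PROP_SH} applied to $C_n$, because $p$ or $p'$ is competitive for $\varphi_0$ at $m^C$ and $\sigma(m^C)=O(\eta)$. By (\ref{EQ_DIFF}), we can fix $\eta$ so that, for all small $\eps$ and large $n$,
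\begin{equation}\label{EQ_OVER}
\text{every member of $C_n$ receives more than $\lambda/2$, and those of kind 3 more than $3+\lambda/2$.}
\end{equation}

\medskip\noindent\textit{Step 3: An exchange bound.}
Let $i$ be of kind 3, and let $j$ be any other player. We claim that, if $\eps$ is small and $S$ is a large set not containing $i$ or $j$ whose kind frequencies are close to those of $\mu$, then
\begin{equation}\label{EQ_EXCH}
D_{ij}v(S)\le3-p(x_j)+12\eps .
\end{equation}
Let $Y=S\cup\{i\}$. The coordinates of its kind counts in the first basis of (\ref{EQ_COORD}) are integers. Each is at least $\beta|Y|$, for a constant $\beta>0$ that does not depend on $\eps$. Thus $v(Y)\ge p(Y)-\eps|Y|$. Every team other than $123$, $133$, and $2$ has $\varphi_0(T)\le p(T)-1$. So an optimal partition of $Y$ has at most $2\eps|Y|$ other teams. Removing them changes each coordinate by at most $12\eps|Y|$. If $\eps<\beta/24$, the partition therefore has at least $\beta|Y|/2$ teams of each of the forms $123$, $133$, and $2$.

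By exchanging $i$ with another player of kind 3, at a cost of at most $4\eps$, we may place $i$ in a team $133$. If $j$ is of kind 2 or 3, replace $i$ by $j$. If $j$ is of kind 1, dissolve the team of $i$, a second team $133$, and three singletons of kind 2. Then replace $i$ by $j$ and form three teams $123$. In each case the total of $\varphi_0$ changes by $p(x_j)-3$, and at most eight teams are dissolved or formed. This proves (\ref{EQ_EXCH}).

\medskip\noindent\textit{Step 4: $\mP_n$ is team-stable.}
Take $\eps<\min\{1/4,\lambda/26\}$, and let $|T|\le3$. Suppose first that $T$ has no player of kind 3. Then $v(T)$ is the sum of the stand-alone worths of its members. By (\ref{EQ_OVER}), every player receives at least her stand-alone worth under $\mP_n$. By \ax{CE}, $T$ does not block.

Now let $i\in T$ be of kind 3, and compute $\Delta_{ij}$ in the component $T$ by (\ref{EQ_PAIR}). If $t=0$, the random set has at most one member. Since $v$ is additive on sets of at most two players, $D_{ij}v\le2\eps$, so (\ref{EQ_EXCH}) holds. If $t>0$, Step 3 and the law of large numbers show that (\ref{EQ_EXCH}) holds with probability tending to one, uniformly in $T$. Thus $\Delta_{ij}\le3-p(x_j)+12\eps+o(1)$. Since $v(T)\le p(T)+|T|\eps$, formula (\ref{EQ_DIFF}) gives
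\[
f_i(T)\le3+13\eps+o(1)<3+\lambda/2
\]
for large $n$. All players of kind 3 belong to $C_n$, so $T$ does not block, by (\ref{EQ_OVER}).

\medskip\noindent\textit{Step 5: $(\mP_n)$ is not asymptotically efficient.}
Under $\varphi_0$, $v(N_n)/n\to p\cdot(m^C+m^O)$. This is $15$ in Case A and $15+3\eta$ in Case B. The worth of $\mP_n$, divided by $n$, is asymptotically at most $p'\cdot m^C=15-\eta$ in Case A and at most $p\cdot m^C=15$ in Case B. Replacing $\varphi_0$ by $\varphi$ changes each of the two worths by at most $\eps|N_n|$. Hence a positive loss per player remains when $\eps$ is small.

The conclusion of \ax{EF} thus fails, for this $\mu$, at every technology in an open ball around $\varphi_0$. This contradiction shows that $t=q$ almost surely.
\end{proof}

\section{Independence of Axioms}\label{SEC_INDEP}

Theorem \ref{THM_CHAR} characterizes the $\chi$-value by \ax{CE}, \ax{AN}, \ax{GN}, \ax{DM}, \ax{EOT}, and \ax{ES}. These six axioms are independent. Each value below differs from $\chi$ and satisfies five of them, so it violates the sixth.
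\begin{itemize}
\item Violating \ax{CE}. Assign $\Sh(N,v)$, whatever the coalition structure.
\item Violating \ax{AN}. Fix a player $o$ of the universe. If $o\in N$, give the components not containing $o$ their $\chi$-payoffs in $(N,v,\mP)^{-o}$. In all other cases use $\chi$.
\item Violating \ax{GN}. Replace the Shapley value by the Banzhaf value in the definition of $\chi$. The payoff differences are given by (\ref{EQ_PAIR}) with $q=1/2$ and $\Lambda=\delta_{1/2}$.
\item Violating \ax{DM}. Use $\AD$ if $v$ takes a negative value, and $\chi$ otherwise.
\item Violating \ax{EOT}. Take the Wiese value. It is regular and hence satisfies \ax{DM}. For \ax{ES}, pass to a subsequence on which the component size $c$ is constant or tends to infinity. In the first case $qZ>0$ almost surely, and in the second $Z\to1$ in probability. In both cases (\ref{EQ_SIGN}) shows that the left-minus-right difference $\Delta$ tends to one. A right-glove holder receives at most $1-\Delta$, or zero if her component has no left glove.
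\item Violating \ax{ES}. Take the AD-value.
\end{itemize}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abe, T. (2026). How outside options are incorporated into payoff distributions. arXiv:2609.00799.

Aldous, D. J. (1985). Exchangeability and related topics. In \textit{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII}, Lecture Notes in Mathematics 1117. Springer.

Aumann, R. J., Dr\`eze, J. H. (1974). Cooperative games with coalition structures. \textit{International Journal of Game Theory} 3, 217--237.

Becker, G. S. (1973). A theory of marriage: Part I. \textit{Journal of Political Economy} 81, 813--846.

Casajus, A. (2009). Outside options, component efficiency, and stability. \textit{Games and Economic Behavior} 65, 49--61.

Casajus, A. (2011). Differential marginality, van den Brink fairness, and the Shapley value. \textit{Theory and Decision} 71, 163--174.

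Casajus, A., Huettner, F. (2013). Null players, solidarity, and the egalitarian Shapley values. \textit{Journal of Mathematical Economics} 49, 58--61.

Chiappori, P.-A., McCann, R. J., Nesheim, L. P. (2010). Hedonic price equilibria, stable matching, and optimal transport: equivalence, topology, and uniqueness. \textit{Economic Theory} 42, 317--354.

Derks, J., Haller, H. (1999). Null players out? Linear values for games with variable supports. \textit{International Game Theory Review} 1, 301--314.

Dubey, P., Neyman, A., Weber, R. J. (1981). Value theory without efficiency. \textit{Mathematics of Operations Research} 6, 122--128.

Echenique, F., Root, J., Sandomirskiy, F. (2024). Stable matching as transport: a welfarist perspective on market design. arXiv:2402.13378.

Farrell, J., Scotchmer, S. (1988). Partnerships. \textit{Quarterly Journal of Economics} 103, 279--297.

Greinecker, M., Kah, C. (2021). Pairwise stable matching in large economies. \textit{Econometrica} 89, 2929--2974.

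Lee, S., Yariv, L. (2018). On the efficiency of stable matchings in large markets. Working paper.

Luo, C., P\'erez-Castrillo, D., Sun, C. (2024). The equilibrium-value convergence for the multiple-partners game. \textit{Journal of Economic Theory} 220, 105870.

Owen, G. (1972). Multilinear extensions of games. \textit{Management Science} 18, 64--79.

Pycia, M. (2012). Stability and preference alignment in matching and coalition formation. \textit{Econometrica} 80, 323--362.

Shapley, L. S., Shubik, M. (1969). Pure competition, coalitional power, and fair division. \textit{International Economic Review} 10, 337--362.

Wiese, H. (2007). Measuring the power of parties within government coalitions. \textit{International Game Theory Review} 9, 307--322.

Wooders, M. H., Zame, W. R. (1987). Large games: fair and stable outcomes. \textit{Journal of Economic Theory} 42, 59--93.

\endgroup
\end{document}
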